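# Exactly Unbiased Reduced-Rank Policy Evaluation: Minimum Variance and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluations of social programs record many noisy outcomes, and reduced rank regression has been proposed to denoise them. The aim is to lower variance while keeping every policy value unbiased. Reduced rank regression itself is biased, and we ask how far any method can meet this aim.

In a linear model with $p$ covariates, $k$ outcomes and coefficient rank at most $r$, we use minors of the least squares estimate as control variates. The resulting estimator is exactly unbiased for any independent mean-zero errors. With sub-Gaussian errors and a fixed number $r$ of sufficiently strong factors, its total variance has order $p+k$ instead of $pk$.

We then find a sharp threshold for Gaussian errors with known covariance, fixed $r$, and $p,k$ growing proportionally. Let $\theta_i<\infty$ be the limit of the $i$th squared whitened singular value divided by $\sqrt{pk}$, and take the worst case over factor directions. If $\theta_r>1$, we compute the least total variance of an unbiased estimator to leading order and attain it with one explicit estimator. If $0<\theta_r<1$, every unbiased estimator has total variance at least of order $pk$. For rank one, the least variance in this regime is asymptotically $pk\sqrt{1-\theta_1^2}\,\arcsin(\theta_1)/\theta_1$.

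## 1 Introduction

A poverty program is judged by consumption, savings, wages and many other measurements. Each is noisy, and together they may reflect only a few underlying quantities. Nwankwo, Jordan and Zhou (2024) model this with low-rank outcome regressions and evaluate policies on the denoised outcomes. They seek estimates that are unbiased for every policy and every weighting of the outcomes, and that vary much less than least squares.

Unbiasedness matters when estimates are pooled. Averaging over sites or repeated experiments removes variance, but systematic attenuation of effects remains.

The unbiasedness lemmas of that paper rest on asymptotic normality, and in finite samples reduced rank regression is biased (Lemma 1). This leaves a basic question. Is bias necessary for the gain from low rank, and if not, what does removing it cost?

We make three contributions.

1. We construct an estimator that is exactly unbiased under any independent mean-zero errors. For fixed rank, sub-Gaussian errors and strong factors, its risk has the same order as that of the best biased estimators (Theorem 1).
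2. In the Gaussian model with known covariance, fixed rank and proportional dimensions, we find the asymptotic minimum variance when all factors exceed the spectral detection threshold by constant factors. One estimator attains it without knowing the factor strengths (Theorem 2).
3. In the same model, a single factor below the threshold limits every unbiased estimator to a constant-factor gain over least squares. For rank one we find that constant (Theorem 3).

The threshold arises from unbiasedness. For fixed rank, reduced rank regression has mean squared error of order $p+k$ at every signal strength.

## 2 Problem Setup and Related Work

We observe covariates $X_i\in\mathbb R^p$, a binary treatment $T_i$ and outcomes $Y_i=Y_i(T_i)\in\mathbb R^k$, under ignorability and no interference. We condition throughout on covariates and treatments. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th singular value.

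### 2.1 Estimation in causal inference

**Direct method.** If $\mathbb E[Y(t)\mid X]=C_t^\top X$, a policy $\pi$ with outcome weights $\rho$ has value
$$V(\pi,\rho)=\sum_t \bar x_t(\pi)^\top C_t\,\rho .$$
Here $\bar x_t(\pi)$ is the average of $\pi(t\mid X)X$ over the target covariates. Unbiased estimates of $C_0$ and $C_1$ therefore give unbiased values for all fixed $(\pi,\rho)$ at once. The arms are independent and their variances add, so we study one arm and drop $t$.

### 2.2 Reduced rank regression for potential outcomes

**Assumption 1 (Low-rank outcomes).** $Y_i=C^\top X_i+\varepsilon_i$, where $\operatorname{rank}C\le r$ for a known $1\le r<\min(p,k)$, and the $\varepsilon_i$ are independent with mean zero.

**Assumption 2 (Gaussian errors).** $\varepsilon_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ known, and the design matrix $\mathbf X$ has full column rank.

Under both assumptions, the whitened least squares estimate is sufficient and equals
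$$S=M+Z,\qquad M=(\mathbf X^\top\mathbf X)^{1/2}C\,\Sigma^{-1/2},$$
where $Z$ has independent standard normal entries. A possibly randomized estimator $\hat M$ is *unbiased* if $\mathbb E_M\hat M=M$ whenever $\operatorname{rank}M\le r$. Its *total variance* is $\mathbb E_M\|\hat M-M\|_F^2$. For least squares this is $pk$.

**Lemma 1 (Bias of reduced rank regression).** *Under Assumptions 1 and 2, every unbiased estimator has total variance at least $pk$ at every $M$ of rank less than $r$. Consequently, the rank-$r$ truncation of $S$ is not unbiased.*

### 2.3 Multi-objective evaluation

One arm's contribution to a policy value has the form $a^\top Mb$, where $a$ encodes the policy and $b$ the weights. For independent uniform unit vectors $a,b$, the average variance of $a^\top\hat Mb$ is the total variance divided by $pk$.

Restricting to such plug-in estimates loses nothing. Any integrable family of unbiased estimates $\hat v(a,b)$ yields the unbiased matrix $pk\,\mathbb E_{a,b}[\hat v(a,b)ab^\top]$. By Bessel's inequality, its plug-in estimates have no larger average variance.

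**Definition 1 (Minimum unbiased variance).** For $\lambda_1\ge\dots\ge\lambda_r$, let
$$\mathcal V(\lambda)=\inf_{\hat M\text{ unbiased}}\ \sup_{M}\ \mathbb E_M\|\hat M-M\|_F^2,$$
where the supremum is over matrices with singular values $\lambda_1,\dots,\lambda_r,0,\dots,0$.

Competitors may thus be tuned to the factor strengths, but they do not know the factor directions.

**Related work on low-rank estimation.** Bunea et al. (2011), Donoho and Gavish (2014) and Gavish and Donoho (2017) analyze the risk of biased estimators. Chernozhukov et al. (2023) obtain asymptotic inference under strong factors. Lu et al. (2026) and Swaroop et al. (2026) pool several outcomes to learn heterogeneous effects.

The threshold $(pk)^{1/4}$ is the point at which a singular value separates from the noise (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Below it, log-likelihood ratios have a Gaussian limit (Onatski et al., 2013; Johnstone and Onatski, 2020). Our proof of Theorem 3 rederives that limit together with the moment bounds we need.

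**Related work on unbiased estimation.** The constrained Cramér–Rao bound for our problem is $r(p+k-r)$ at every matrix of rank $r$ (Tang and Nehorai, 2011), so it does not detect the threshold. Jung et al. (2011) study unbiased estimation of sparse vectors, and Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs in other models.

We borrow several ideas. Polynomial constraints generate unbiased estimators of zero (Wijsman, 1958). Determinants commute with expectation under independent rank-one perturbations (see Dereziński and Mahoney, 2019). Andrews and Armstrong (2017) split Gaussian data by adding and subtracting noise to build unbiased instrumental variables estimators. Our lower bounds apply the method of Barankin (1949) to mixtures. To our knowledge, neither the threshold for unbiased estimation nor the minimum variances below were known.

## 3 Methodology

### 3.1 Deriving a control variate estimator

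**Definition 2 (Determinantal control variate).** Let $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{k\times r}$ have orthonormal columns. For $B\in\mathbb R^{p\times k}$, $A\in\mathbb R^{r\times r}$ and $\kappa>0$, set
$$\mathcal D(B)=\det(U^\top BV)\,B-BV\operatorname{adj}(U^\top BV)\,U^\top B,$$
$$\Phi(B,A)=B-\frac{\mathbf 1\{\sigma_r(A)\ge\kappa\}}{\det A}\,\mathcal D(B).$$
The second term is zero when the indicator is zero.

**Lemma 2 (Mean of the control variate).** *Let $B=M+\sum_i h_i\varepsilon_i^\top$, with fixed vectors $h_i$ and independent mean-zero $\varepsilon_i$. If $\operatorname{rank}M\le r$, then $\mathbb E\,\mathcal D(B)=0$ for all fixed $U,V$.*

A poor choice of $U,V,A$ can therefore cost variance, but it causes no bias as long as it is independent of $B$.

### 3.2 Estimators

**Three-fold estimator.** Split the arm into three fixed folds with full-rank designs and least squares estimates $\hat C_1,\hat C_2,\hat C_3$. Let $U,V$ hold the leading $r$ singular vectors of $\hat C_1$, and put
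$$\hat C^{CV}=\Phi(\hat C_3,\,U^\top\hat C_2V).$$

**Full-sample estimator.** In the Gaussian model the cost of splitting can be removed. Write $N=\sqrt{pk}$ and $S=\sum_j\sigma_j\hat u_j\hat v_j^\top$. Let
$$\Delta(B)=\sum_j(\hat u_j^\top B\hat v_j)\,\hat u_j\hat v_j^\top$$
be the projection onto matrices that are diagonal in the singular basis of $S$.

> **Algorithm 1: unbiased reduced-rank direct method**
>
> 1. Set $\epsilon=1/\log N$, $s^2=1+1/\epsilon$ and $\kappa=\sqrt{\epsilon N}$. Draw independent standard Gaussian $p\times k$ matrices $W,W'$.
> 2. Form $S_1=S+\sqrt\epsilon\,W$ and $S_2=S-W/\sqrt\epsilon$. Let $U,V$ hold the leading $r$ singular vectors of $S_1$.
> 3. Form $S_\pm=S_2\pm sUU^\top W'VV^\top$ and $A_\pm=U^\top S_\pm V$.
> 4. Compute $\tilde M=\frac12\{\Phi(S_+,A_-)+\Phi(S_-,A_+)\}$ and return $\hat M^\star=\Delta(\tilde M)$.

**Lemma 3 (Exact unbiasedness).** *Under Assumption 1, $\hat C^{CV}$ is unbiased for every $\kappa>0$. Under Assumptions 1 and 2, $\hat M^\star$ is unbiased.*

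### 3.3 Analysis

The first result holds in finite samples and allows heteroskedastic, non-Gaussian errors.

**Theorem 1 (Variance reduction without bias).** *Suppose Assumption 1 holds, each fold's Gram matrix is at least $n_0I$, and $\mathbb Ee^{b^\top\varepsilon_i}\le e^{\nu^2\|b\|^2/2}$ for all $b$ and $i$. Take $\kappa=\nu\sqrt{(p+k)/n_0}$. Then*
$$\mathbb E\|\hat C^{CV}-C\|_F^2\le\frac{\nu^2}{n_0}\Big[K_r(p+k)+pk\,\mathbf 1\{\sigma_r(C)<K_0\kappa\}\Big],$$
*where $K_0$ is universal and $K_r$ depends only on $r$.*

The sharp results use the following regime.

**Assumption 3 (Proportional growth).** The rank $r$ is fixed, $p,k\to\infty$, $p/k$ has a limit in $(0,\infty)$, and $\lambda_i^2/\sqrt{pk}\to\theta_i\in(0,\infty)$ for each $i\le r$.

**Theorem 2 (Above the threshold).** *Under Assumptions 1–3, if $\theta_r>1$, then*
$$\mathcal V(\lambda)=(1+o(1))\sum_{i=1}^r\frac{\theta_i^4(p+k)+\theta_i(3\theta_i^2-1)\sqrt{pk}}{(\theta_i^2-1)^2},\tag{1}$$
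*and $\hat M^\star$ attains this value. Moreover, the total variance of $\hat M^\star$ is at most $(1+o(1))pk$, uniformly over all matrices of rank at most $r$.*

**Theorem 3 (Below the threshold).** *Let $\psi(\theta)=\sqrt{1-\theta^2}\,\arcsin(\theta)/\theta$. Under Assumptions 1–3, if $\theta_r<1$, then*
$$\psi(\theta_r)-o(1)\le\frac{\mathcal V(\lambda)}{pk}\le1 .$$
*If in addition $r=1$, then $\mathcal V(\lambda)/(pk)\to\psi(\theta_1)$.*

Each summand in (1) exceeds $p+k$. The Cramér–Rao bound is therefore unattainable at finite $\theta_i$, and it is approached as all $\theta_i\to\infty$. The estimator that attains $\psi$ is tuned to $\lambda_1$, unlike Algorithm 1.

## 4 Numerical Illustration

The table evaluates the leading-order formulas for $r=1$ and $p=k$, where least squares has total variance $p^2$. No simulation is involved.

| $\theta_1$ | 0.5 | 0.9 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
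| Minimum unbiased variance | $0.91p^2$ | $0.54p^2$ | $12p$ | $6p$ | $3.1p$ |
| Cramér–Rao bound | $2p$ | $2p$ | $2p$ | $2p$ | $2p$ |

## 5 Conclusion

Low-rank structure can reduce total variance from order $pk$ to order $p+k$ with no bias at all. In the proportional Gaussian model, this is possible above the spectral threshold and impossible below it. We have not determined the critical case $\theta_r=1$, the exact constant below the threshold for $r\ge2$, or the sharp constants when $\Sigma$ is unknown.

## 6 Impact Statement

The variance guarantees average over policies and weights, and they concern evaluation rather than regret. Particular pairs may gain nothing. For example, if $b$ lies in the row space of $M$, the proof of Lemma 1 shows that no unbiased estimator of $a^\top Mb$ beats least squares. The rank also needs care: understating it can introduce bias, and overstating it removes the gain.

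## A Preliminaries

In the Gaussian model we may transpose so that $p\ge k$. Write $M=U_0\Lambda V_0^\top=\sum_i\lambda_iu_iv_i^\top$ and $\sigma_+=\sqrt p+\sqrt k$. Let $P,Q$ be the leading rank-$r$ left and right singular projections of $S$. Under Assumption 3, constants $K,c>0$ may depend on $r$, the $\theta_i$ and $\lim p/k$.

We use five standard facts.

**(F1) Concentration.** A real function that is $L$-Lipschitz on a set has an $L$-Lipschitz extension to the whole space. At a standard Gaussian point, the extension is further than $xL$ from its median with probability at most $2e^{-x^2/2}$. Also, $\mathbb E\|Z\|\le\sigma_+$.

**(F2) Perturbation** (Wedin, 1972, 1973). On matrices with $\sigma_r\ge x+g$ and $\sigma_{r+1}\le x$, the leading rank-$r$ singular projections are $K/g$-Lipschitz. On rank-$r$ matrices with $\sigma_r\ge g$, the pseudoinverse is $K/g^2$-Lipschitz.

**(F3) Spikes** (Benaych-Georges and Nadakuditi, 2012). Put
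$$x_i=\frac{(p+\lambda_i^2)(k+\lambda_i^2)}{\lambda_i^2},\qquad \alpha_i=\frac{\lambda_i^4-pk}{\lambda_i^2(\lambda_i^2+p)},\qquad\beta_i=\frac{\lambda_i^4-pk}{\lambda_i^2(\lambda_i^2+k)}.$$
Then $x_i-\sigma_+^2=(\theta_i+1/\theta_i-2+o(1))N$. If $\theta_r>1$, then $\sigma_i^2=x_i+o_P(N)$ for $i\le r$, and
$$U_0^\top PU_0=\operatorname{diag}(\alpha_i)+o_P(1),\qquad V_0^\top QV_0=\operatorname{diag}(\beta_i)+o_P(1).$$
(For tied $\theta_i$, the blocks are asymptotically scalar by rotation invariance, F1 and F2.) If $r=1$ and $\theta_1<1$, then $\sigma_1^2=\sigma_+^2+o_P(N)$.

**(F4) The bulk.** Define the Chebyshev polynomials by $\mathsf T_m(2\cos\phi)=2\cos m\phi$ and $\mathsf U_{m-1}=\mathsf T_m'/m$. The $\mathsf U_m$ are orthonormal for the semicircle law on $[-2,2]$, and $\sum_{m\ge0}\theta^m\mathsf U_m(z)=(1-\theta z+\theta^2)^{-1}$ there.

By the Marchenko–Pastur theorem, the measure with mass $\sigma_j^2/N^2$ at each point $(\sigma_j^2-p-k)/N$ converges to the semicircle law. The centered traces of $\mathsf T_m((Z^\top Z-(p+k)I)/N)$, $m\ge1$, converge jointly to independent $\mathcal N(0,2m)$ variables (Jonsson, 1982; Bai and Silverstein, 2004).

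**(F5) Equivariance.** If $F(OSO')=OF(S)O'$ for all orthogonal $O,O'$, then $F(S)=\Delta(F(S))$. Indeed, $S$ is fixed by reflecting $\hat u_j$ and $\hat v_j$ together, and by reflecting the orthogonal complement of its column space.

Direct algebra shows that the sum in (1) equals $\Gamma-\|M\|_F^2+o(N)$, where
$$\Gamma=\sum_i\frac{\lambda_i^2}{\alpha_i\beta_i}.$$

## B Proofs

### B.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The matrices $M+xe_ie_j^\top$ have rank at most $r$. Applying Cauchy–Schwarz to their likelihood ratios gives $\operatorname{Var}_M(\hat M_{ij})\ge x^2/(e^{x^2}-1)$. Let $x\to0$ and sum over entries. At $M=0$, the truncation has mean squared error $\mathbb E\sum_{j\le r}\sigma_j^2<pk$, so it cannot be unbiased. ∎

*Proof of Lemma 2.* The bordered determinant formula gives
$$a^\top\mathcal D(B)b=\det\big([U,a]^\top B[V,b]\big).$$
A determinant is affine under a rank-one update, so this expression is affine in each $\varepsilon_i$ separately. By independence it is integrable, and its mean is its value at $B=M$. That value is the determinant of an $(r+1)\times(r+1)$ matrix of rank at most $r$. ∎

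*Proof of Lemma 3.* The coefficient of $\mathcal D$ is bounded by $\kappa^{-r}$, so all terms are integrable. For $\hat C^{CV}$, condition on the first two folds and apply Lemma 2.

In Algorithm 1, $S_1$ and $S_2$ are independent, and $S_2-M$ has entries of variance $s^2$. Given $S_1$, the matrix $A_-$ is independent of $S_+$. Moreover, $S_+-M$ has independent centered entries in bases extending $U$ and $V$. The same holds with the signs exchanged, so Lemma 2 gives $\mathbb E\tilde M=M$.

The function $\mathbb E[\tilde M\mid S]$ is equivariant. By F5,
$$\mathbb E[\hat M^\star\mid S]=\Delta(\mathbb E[\tilde M\mid S])=\mathbb E[\tilde M\mid S].\qquad∎$$

### B.2 Proof of Theorem 1

**Lemma 4.** *Let $\operatorname{rank}M\le r$, and let $U,V$ hold the leading $r$ singular vectors of a matrix $B_1$. Put $\zeta=\max(\|B_1-M\|,\|B-M\|)$ and $\delta=\|U^\top BV-A\|/\kappa$. If $\sigma_r(A)\ge\kappa$, then*
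$$\|\Phi(B,A)-M\|_F\le K_r(1+\delta)^r\,\zeta\,\big(1+\zeta/\kappa+\delta\sqrt{p+k}\big).$$

*Proof.* Write matrices in $2\times2$ blocks, in bases extending $U$ and $V$. The off-diagonal blocks of $B_1$ vanish, and its lower right block has norm $\sigma_{r+1}(B_1)\le\zeta$. Hence $\|B_{12}\|,\|B_{21}\|,\|M_{22}\|\le2\zeta$ and $\|B_{22}\|\le3\zeta$.

Three blocks of $\Phi-M$ equal those of $B-M$, and each has Frobenius norm at most $\sqrt r\zeta$. The lower right block is
$$(1-q)B_{22}+B_{21}HB_{12}-M_{22},$$
where $E=A^{-1}(B_{11}-A)$, $q=\det(I+E)$ and $H=\operatorname{adj}(I+E)A^{-1}$. Since $\|E\|\le\delta$,
$$|1-q|\le r\delta(1+\delta)^{r-1},\qquad\|H\|\le(1+\delta)^{r-1}/\kappa.$$
The last two terms of the block have rank at most $r$, and $\|B_{22}\|_F\le3\zeta\sqrt{p+k}$. Adding the bounds proves the lemma. ∎

*Proof of Theorem 1.* Rescale so that $\nu^2/n_0=1$, which gives $\kappa=\sqrt{p+k}$. Let $Z_l=\hat C_l-C$. For every fixed $H$, the variable $\langle Z_l,H\rangle$ is sub-Gaussian with variance proxy $\|H\|_F^2$. Thus $\mathbb E\|Z_l\|_F^2\le pk$, and a net argument gives $\mathbb P(\|Z_l\|>K(\kappa+x))\le e^{-x^2}$ with $K$ universal.

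Apply Lemma 4 with $B_1=\hat C_1$, $B=\hat C_3$ and $A=U^\top\hat C_2V$. Each moment of $\zeta/\kappa$ is bounded. So is each moment of $\delta\kappa=\|U^\top(Z_3-Z_2)V\|$, by a constant depending on $r$, because $U,V$ are independent of $Z_2,Z_3$. The event $\sigma_r(A)\ge\kappa$ therefore contributes at most $K_r(p+k)$.

On its complement the error is $Z_3$, which is independent of that event. This contributes at most $pk\,\mathbb P(\sigma_r(A)<\kappa)$. Finally, Weyl's inequality gives
$$\sigma_r(A)\ge\sigma_r(C)-2\|Z_1\|-\|Z_2\|.$$
If $\sigma_r(C)\ge K_0\kappa$ with $K_0$ large, the last probability is at most $2e^{-(p+k)}$. ∎

### B.3 Proof of Theorem 2: upper bounds

**The uniform bound.** Apply Lemma 4 to $\Phi(S_\pm,A_\mp)$ with $B_1=S_1$. Uniformly in $M$, its right side has $L^4$ norm at most $\sqrt N\log^KN$.

The rank-$r$ truncation of $S$ lies in the range of $\Delta$, so $\|\Delta(M)-M\|_F\le2\sqrt{2r}\|Z\|$. Hence, when the indicator equals one, $\|\Delta(\Phi)-M\|_F$ is bounded by a variable of $L^2$ norm $o(N)$.

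When the indicator is zero, $\Delta(\Phi)-M=Z+\Delta(S_\pm-S)$. The last term has $L^2$ norm $O(\sqrt{N\log N})$, since $\Delta(W)$ has $k$ standard normal coordinates given $S$. Therefore $\|\hat M^\star-M\|_F\le\|Z\|_F+\xi$ with $\|\xi\|_{L^2}=o(N)$, uniformly in $M$.

**The sharp bound.** Now let $\theta_r>1$. Call an event *negligible* if its probability decays faster than every power of $N$. Write $\tilde O(b)$ for a term of Frobenius norm at most $b\log^KN$ off a negligible event. The fourth moment of $\|\tilde M\|_F$ is polynomially bounded, so negligible events contribute $o(1)$ to first and second moments.

By F1 and F3, off a negligible event,
$$\sigma_{r+1}\le\|Z\|\le\sigma_++c\sqrt N,\qquad\sigma_r\ge\sigma_++3c\sqrt N,\qquad\|W\|\le K\sqrt N.\tag{2}$$
Put $P_1=UU^\top$ and $Q_1=VV^\top$. On (2), F2 shows that $P,Q,P_1,Q_1$ are $K/\sqrt N$-Lipschitz in $(Z,W)$, and that $\|P_1-P\|+\|Q_1-Q\|\le K\sqrt\epsilon$.

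By F1, the overlap limits in F3 then hold off a negligible event, so $\sigma_r(U^\top MV)\ge c\sqrt N$. Independence gives $U^\top(S_2-M)V=\tilde O(1)$. After reducing $c$, we may therefore also assume
$$\sigma_r(U^\top S_2V)\ge c\sqrt N.\tag{3}$$

*Step 1: $\tilde M$ is close to rank $r$.* Since $S_\pm-S_2=\tilde O(1)$, both indicators equal one off a negligible event. With $q=\det A_+/\det A_-=1+\tilde O(N^{-1/2})$,
$$\Phi(S_\pm,A_\mp)=(1-q^{\pm1})S_\pm+q^{\pm1}S_\pm VA_\pm^{-1}U^\top S_\pm .$$
We have $2-q-q^{-1}=\tilde O(1/N)$, $S_2=\tilde O(N)$ and $\|S_2\|=\tilde O(\sqrt N)$. Averaging over the two signs gives
$$\tilde M=R+\tilde O(1),\qquad R=S_2V(U^\top S_2V)^{-1}U^\top S_2=S_2(P_1S_2Q_1)^+S_2 .$$

*Step 2: the coordinates $j>r$ are small.* Condition on $S$ and fix $i\le r<j$. The variable $\hat u_j^\top P_1\hat u_i$ is $K/\sqrt N$-Lipschitz in $W$ on (2). It changes sign under the measure-preserving map
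$$W\mapsto(I-2\hat u_j\hat u_j^\top)W(I-2\hat v_j\hat v_j^\top).$$
By F1 it is $\tilde O(N^{-1/2})$.

All singular values of $U^\top[\hat u_1,\dots,\hat u_r]$ tend to one, so $\hat u_j^\top U=\tilde O(N^{-1/2})$. Likewise $\hat v_j^\top V=\tilde O(N^{-1/2})$. The identity $\epsilon S_2=(1+\epsilon)S-S_1$ now gives
$$\epsilon\,\hat u_j^\top S_2V=(1+\epsilon)\sigma_j\hat v_j^\top V-(\hat u_j^\top U)(U^\top S_1V)=\tilde O(1).$$
The same bound holds for $U^\top S_2\hat v_j$. By (3) and a union bound, $\sum_{j>r}(\hat u_j^\top R\hat v_j)^2=\tilde O(1)$.

*Step 3: unbiasedness determines the leading block.* Define
$$\hat M'=P\tilde MQ+\sum_{j>r}(\hat u_j^\top\tilde M\hat v_j)\hat u_j\hat v_j^\top .$$
This projects $\tilde M$ onto a space that depends only on $S$ and contains the range of $\Delta$. So $\hat M'$ is unbiased by the proof of Lemma 3, and $\|\hat M^\star\|_F\le\|\hat M'\|_F$. Steps 1 and 2 give $\hat M'=PRQ+\tilde O(1)$.

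Let $\Omega=U_0^\top PRQV_0$. On (2) and (3), F2 shows that $\Omega$ is $\log^KN$-Lipschitz in $(Z,W)$. By F1 it is within $\tilde O(1)$ of a deterministic matrix. Since $\mathbb E[U_0^\top\hat M'V_0]=\Lambda$, it follows that $\Omega=\Lambda+\tilde O(1)$. Hence, off a negligible event,
$$\|PRQ\|_F^2=\operatorname{tr}\big[(U_0^\top PU_0)^{-1}\Omega\,(V_0^\top QV_0)^{-1}\Omega^\top\big]=\Gamma+o(N).$$
Thus $\mathbb E\|\hat M^\star-M\|_F^2\le\Gamma-\|M\|_F^2+o(N)$. By equivariance, this variance depends on $M$ only through $\lambda$. ∎

### B.4 Proof of Theorem 2: lower bound

Draw $U_0,V_0$ as independent uniform frames, and write $\bar{\mathbb E}=\mathbb E[\,\cdot\mid S]$.

**Lemma 5.** *Under Assumption 3, suppose either that $\theta_r>1$ and $\mathcal J=\{r+1,\dots,k\}$, or that $r=1$, $\theta_1<1$ and $\mathcal J=\{1,\dots,k\}$. For large $N$, with probability at least $1-e^{-cN}$,*
$$\bar{\mathbb E}(\hat u_j^\top u_i)^2+\bar{\mathbb E}(\hat v_j^\top v_i)^2\le K/N\quad\text{for all }i\le r,\ j\in\mathcal J.\tag{4}$$
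*In the second case, $c$ and $K$ are locally uniform in $\theta_1$, we have $\|\bar{\mathbb E}M\|_F\le K$ on this event, and*
$$\|\bar{\mathbb E}M-S(x_1I-S^\top S)^{-1}\|_F\to0\quad\text{in probability.}\tag{5}$$

*Proof.* Let $u$ have density proportional to $e^{h^\top u}$ on the unit sphere of a $d$-dimensional subspace that contains $h$ and has projection $\Pi$. Integration by parts on the sphere gives
$$\mathbb E[(d-1+h^\top u)u]=h,\qquad\mathbb E[(d+h^\top u)uu^\top]=\Pi+h\,\mathbb Eu^\top.\tag{6}$$
Put $g_{li}=u_l^\top Zv_i$. These variables are unconditionally standard normal. Given $S$ and all the other frame vectors, $u_i$ has the above form with
$$d=p-r+1,\qquad h=\lambda_i\Big(Sv_i-\sum_{l\ne i}g_{li}u_l\Big),\qquad h^\top u_i=\lambda_i^2+\lambda_ig_{ii}.$$

Fix $j\in\mathcal J$, and write $a_i=\hat u_j^\top u_i$ and $b_i=\hat v_j^\top v_i$. The second identity in (6) yields
$$(p-r+1+\lambda_i^2)\bar{\mathbb E}a_i^2\le1+\lambda_i\sigma_j\bar{\mathbb E}[a_ib_i]-\lambda_i\sum_l\bar{\mathbb E}[g_{li}a_la_i].\tag{7}$$
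The symmetric inequality holds for $b_i$.

Fix $\delta>0$. By Markov's inequality, $\bar{\mathbb E}[\|g\|\mathbf 1\{\|g\|>\delta\sqrt N\}]\le1/N$ except with exponentially small probability. On this event, the last term of (7) is at most $K\delta N\sum_l\bar{\mathbb E}a_l^2+o(1)$ in absolute value.

By F1 and F3, we also have $\sigma_j\le(1-c)\sqrt{x_i}$ for all $i\le r$ and $j\in\mathcal J$, except with exponentially small probability. Set
$$D_i=(p+\lambda_i^2)\bar{\mathbb E}a_i^2+(k+\lambda_i^2)\bar{\mathbb E}b_i^2.$$
The arithmetic–geometric mean inequality gives $2\lambda_i\sigma_j|\bar{\mathbb E}[a_ib_i]|\le(1-c)D_i$. Summing (7) and its counterpart over $i$ gives $(c-K\delta-o(1))\sum_iD_i\le3r$. Taking $\delta$ small proves (4).

In the second case, drop the index $i$. By F5, $\bar{\mathbb E}M=\sum_j\lambda w_j\hat u_j\hat v_j^\top$, where $w_j=\bar{\mathbb E}[ab]=O(1/N)$. This proves the norm bound. The two identities in (6), together with (4), give
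$$(p+\lambda^2)w_j=\lambda\sigma_j\bar{\mathbb E}b^2+O(\delta),\qquad(k+\lambda^2)\bar{\mathbb E}b^2=1+\lambda\sigma_jw_j+O(\delta).$$
Solving, $\lambda w_j=\sigma_j/(x_1-\sigma_j^2)+O(\delta/\sqrt N)$ uniformly in $j$. Since $\delta$ is arbitrary, (5) follows. ∎

*Proof of the lower bound.* Let $M'=\sum_i\lambda_i(\alpha_i\beta_i)^{-1}u_iv_i^\top$. By F5, $\bar{\mathbb E}M'$ is diagonal in the singular basis of $S$. By (4), its coordinates $j>r$ contribute $O(1)$ to its expected squared norm. Jensen's inequality and F3 bound the rest:
$$\mathbb E\|\bar{\mathbb E}M'\|_F^2\le\mathbb E\|PM'Q\|_F^2+O(1)=\Gamma+o(N).$$

Any unbiased $\hat M$ with finite average variance satisfies
$$\mathbb E\langle\hat M,\bar{\mathbb E}M'\rangle=\mathbb E\langle\hat M,M'\rangle=\langle M,M'\rangle=\Gamma.$$
Cauchy–Schwarz gives $\mathbb E\|\hat M\|_F^2\ge\Gamma-o(N)$. Subtract $\|M\|_F^2$, and bound the supremum over frames below by the average. ∎

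### B.5 Proof of Theorem 3

Least squares gives $\mathcal V\le pk$. For the lower bound, fix the first $r-1$ factors and restrict an unbiased estimator to the orthogonal complements of their directions. This gives an unbiased estimator in the rank-one problem of size $(p-r+1)\times(k-r+1)$, with the other blocks of $S$ acting as independent randomization. It therefore suffices to treat $r=1$.

Let $\mathbb P$ be the law of $S$ when the directions are uniform and the singular value is $\lambda_1$. Let $\mathbb P_\theta$ be the corresponding law for singular value $\sqrt{\theta N}$. Denote their densities relative to pure noise by $L$ and $L_\theta$, and put $f_\theta=\log(L_\theta/L)$.

The functions $\log L$ and $\log L_\theta$ are convex, and their gradients are the posterior means $\bar M$ and $\bar M_\theta$. A function of the singular values has the same law under a mixture as under any one of its components. Thus F1 and the Gaussian Poincaré inequality apply to such functions.

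**Step 1: likelihood ratio moments.** We claim that, for all $\theta$ in some open interval $\mathcal I\ni\theta_1$,
$$\mathbb Ee^{8f_\theta}=O(1),\qquad\mathbb E_\theta e^{-8f_\theta}=O(1).\tag{8}$$

The mixture formula for the densities gives
$$|f_\theta|\le|\sqrt{\theta N}-\lambda_1|\,\|S\|+\tfrac12|\theta N-\lambda_1^2|.$$
So $e^{16|f_\theta|}$ has mean at most $e^{(K|\theta-\theta_1|+o(1))N}$ under either law.

Let $\mathcal G=\{\|\bar M\|_F\le K,\ \|\bar M_\theta\|_F\le K\}$. For $\mathcal I$ short enough, Lemma 5 and Cauchy–Schwarz show that $\mathcal G^c$ is exponentially unlikely under both laws and contributes $o(1)$ to (8).

A convex function is $K$-Lipschitz on any set where its gradient has norm at most $K$. Hence $f_\theta$ is $2K$-Lipschitz on $\mathcal G$. Since $\mathbb Ee^{f_\theta}=1$, the median of its extension is bounded above. Now F1 gives the first bound in (8), and the second is symmetric.

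In particular, $\mathbb P$ and $\mathbb P_\theta$ are mutually contiguous. Also, $\|\bar M_\theta\|_F\le\sqrt{\theta N}$ always holds, so $\|\bar M_\theta\|_F$ has bounded moments under $\mathbb P$.

**Step 2: the limit problem.** Put $H=(S^\top S-(p+k)I)/N$, and define
$$J_m=S\,\mathsf U_m(H)/N,\qquad F_m=\operatorname{tr}\mathsf T_m(H)/(2m).$$
Then $\nabla F_m=J_{m-1}$. By F4, $\langle J_m,J_l\rangle\to\mathbf 1\{m=l\}$ in probability, with bounded moments.

Since $M$ has rank one, $J_{m-1}(M+Z)-J_{m-1}(Z)$ has bounded rank. Its operator norm is $O(N^{-1/2})$ in $L^2$. The Poincaré inequality gives $\operatorname{Var}\{F_m(M+Z)-F_m(Z)\}\to0$. By F4, the variables
$$G_{m,N}=\sqrt{2m}\,(F_m-\mathbb EF_m)$$
therefore converge under $\mathbb P$ to independent standard normals $G_m$. Their moments are bounded, since they are Gaussian polynomials of fixed degree and bounded variance.

By (5), contiguity and the generating function in F4,
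$$\lim_{d\to\infty}\limsup_{N\to\infty}\mathbb E\Big\|\bar M_\theta-\sum_{m<d}\theta^{m+1}J_m\Big\|_F^2=0.\tag{9}$$
The same holds for $\bar M$ with $\theta_1$ in place of $\theta$.

Put $\mu_m(\theta)=(\theta^m-\theta_1^m)/\sqrt{2m}$. By (9) and the Poincaré inequality, $f_\theta-\mathbb Ef_\theta$ converges in law to $\sum_{m\ge1}\mu_m(\theta)G_m$. The convergence is joint with the $G_{m,N}$ and over finitely many $\theta$. The identity $\mathbb Ee^{f_\theta}=1$ and (8) determine the centering, so
$$e^{f_\theta}\Rightarrow\mathcal E_\theta=\exp\sum_{m\ge1}\big\{\mu_m(\theta)G_m-\tfrac12\mu_m(\theta)^2\big\}.$$

Let $\mathcal H$ be the Hilbert space of sequences $\eta=(\eta_m(G))_{m\ge0}$ with $\|\eta\|^2=\sum_m\mathbb E\eta_m^2<\infty$. For $|\theta|<1$, define $e_\theta=(\theta^m\mathcal E_\theta)_{m\ge0}$. Summing the series gives
$$\langle e_\theta,e_\tau\rangle=\mathcal K(\theta,\tau):=\frac{\sqrt{(1-\theta\theta_1)(1-\tau\theta_1)}}{(1-\theta\tau)^{3/2}\sqrt{1-\theta_1^2}}.$$
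Set
$$\eta^\star=\int_0^1\omega(y)\,e_{\theta_1y^2}\,dy,\qquad\omega(y)=\sqrt{\frac{1-\theta_1^2}{1-\theta_1^2y^2}}.$$
Since $\int_0^1(1-xy^2)^{-3/2}dy=(1-x)^{-1/2}$, we obtain
$$\langle\eta^\star,e_\theta\rangle=1\ \text{ for all }|\theta|<1,\qquad\|\eta^\star\|^2=\int_0^1\omega(y)\,dy=\psi(\theta_1).\tag{10}$$

**Step 3: lower bound.** For $\theta\in\mathcal I$, let $\Psi_\theta=e^{f_\theta}\bar M_\theta/\theta$. Any unbiased $\hat M$ with finite average variance satisfies
$$\mathbb E\langle\hat M,\Psi_\theta\rangle=\mathbb E_\theta\langle\hat M,M\rangle/\theta=N.$$
Steps 1 and 2 give $\mathbb E\langle\Psi_\theta,\Psi_\tau\rangle\to\mathcal K(\theta,\tau)$.

Take a finite combination $\eta=\sum_lc_le_{\tau_l}$ with $\tau_l\in\mathcal I$. Expanding $\mathbb E\|\hat M/N-\sum_lc_l\Psi_{\tau_l}\|_F^2\ge0$ gives
$$\mathbb E\|\hat M\|_F^2/N^2\ge2\sum_lc_l-\|\eta\|^2-o(1)=2\langle\eta^\star,\eta\rangle-\|\eta\|^2-o(1),$$
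where the error does not depend on $\hat M$.

The map $\theta\mapsto e_\theta$ is analytic. The closed span of $\{e_\theta:\theta\in\mathcal I\}$ therefore contains every $e_\theta$ with $|\theta|<1$, and hence contains $\eta^\star$. Let $\eta\to\eta^\star$ and use $\|M\|_F^2=O(N)$. This proves $\liminf\mathcal V/N^2\ge\psi(\theta_1)$.

**Step 4: polynomial solutions of the limit problem.** Call $\eta$ *polynomial* if it has finitely many nonzero coordinates, each a polynomial in finitely many $G_m$. We approximate $\eta^\star$ by polynomial elements that satisfy the constraint in (10) exactly.

For $0\le\tau\le\theta_1$ and complex $z$, define
$$e_{\tau,z}=\big((z\tau)^m\big)_{m\ge0}\,\exp\sum_{l\ge1}\Big\{z^l\mu_l(\tau)G_l-\tfrac12z^{2l}\mu_l(\tau)^2+\frac{(z^l-1)\mu_l(\tau)\theta_1^l}{\sqrt{2l}}\Big\}.$$
Because $|\mu_l(\tau)|\le\theta_1^l$, this is analytic on $|z|<1/\theta_1$ with values in the complexification of $\mathcal H$. It is locally bounded there, uniformly in $\tau$. Its Taylor coefficients are polynomial, and $e_{\tau,1}=e_\tau$. For $z\in[-1,1]$, a Gaussian integral gives $\langle e_{\tau,z},e_\theta\rangle=\mathcal K(z\theta,\tau)$.

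Thus $\eta_z=\int_0^1\omega(y)e_{\theta_1y^2,z}\,dy$ satisfies $\langle\eta_z,e_\theta\rangle=1$ for all $z\in[-1,1]$. Its constant Taylor coefficient pairs with $e_\theta$ to one, and all the others pair to zero. Every Taylor partial sum at $z=1$ therefore satisfies the constraint, and these sums converge to $\eta_1=\eta^\star$.

**Step 5: an exactly unbiased estimator.** For polynomial $\eta$, define
$$\hat M_\eta=N\sum_m\eta_m(G_{1,N},G_{2,N},\dots)\,J_m .$$
This is an equivariant polynomial in $S$ of fixed degree, and $\mathbb E\|\hat M_\eta\|_F^2/N^2\to\|\eta\|^2$.

By equivariance, its mean at $M=\lambda uv^\top$ is $uv^\top$ times an odd polynomial in $\lambda$. So, at every matrix of rank at most one,
$$\mathbb E_M\hat M_\eta=\gamma_{N,\eta}(\lambda^2/N)\,M$$
for a polynomial $\gamma_{N,\eta}$ of bounded degree. For $\theta\in\mathcal I$, Steps 1 and 2 give
$$\gamma_{N,\eta}(\theta)=\mathbb E\langle\hat M_\eta,\Psi_\theta\rangle/N\to\langle\eta,e_\theta\rangle .$$
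Since the degree is bounded, the coefficients converge too.

In particular, the polynomial associated with $NJ_m$ has degree at most $m$ and converges to $\theta^m$. For any fixed $d$ and large $N$, those with $m\le d$ form a basis of the polynomials of degree at most $d$.

Now take $\eta$ from Step 4, so that $\gamma_{N,\eta}\to1$, and let $d$ bound its degree. Expanding $1-\gamma_{N,\eta}$ in this basis gives coefficients $c_{m,N}\to0$ for which
$$\hat M_\eta+N\sum_{m\le d}c_{m,N}J_m$$
is exactly unbiased at every matrix of rank at most one.

Its total variance is $(\|\eta\|^2+o(1))N^2$ at every rank-one matrix with singular value $\lambda_1$. Letting $\eta\to\eta^\star$ gives $\limsup\mathcal V/N^2\le\psi(\theta_1)$. ∎
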